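# Exactly Incentive-Compatible Algorithmic Recourse in Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who keeps an assessment rule secret can still guide applicants by recommending actions. Harris et al. modeled this as Bayesian persuasion and gave a polynomial-time sampling algorithm whose recommendations are only approximately Bayesian incentive-compatible (BIC). We give a sampling algorithm that is *exactly* BIC for every prior and every cost vector, and whose running time is near-quadratic in the number $m$ of actions. Its expected utility is within $\epsilon$ of the optimum whenever the action costs are smoothly distributed, for instance when arbitrary costs are perturbed by inverse-polynomial Gaussian noise. The analysis rests on a sensitivity bound for the optimal utility that has no explicit dependence on the number of actions or states. For worst-case costs, a variant achieves the guarantee of Harris et al., also in near-quadratic time. Finally, we prove two barriers. With worst-case costs, approximating the best exactly BIC policy is NP-hard even for a known standard Gaussian prior. Under the Hitting Set Conjecture, the exponent two in the running time is optimal.

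## 1 Introduction

Lenders, employers and universities often assess people with rules that they will not publish. A bank may still tell an applicant to reduce a credit card balance. The bank cares about which action is taken, whereas the applicant cares about approval and effort. Advice therefore changes behavior only if the applicant, knowing how it was generated, has no better option than to follow it.

Harris et al. [12] formulated this interaction as a game of *Bayesian persuasion* [13]. The optimal policy solves a linear program that can be exponentially large. Their main algorithmic theorem adapts a method of Dughmi and Xu [7] and uses samples from the prior to implement an $\epsilon$-BIC, $\epsilon$-optimal policy in $\mathrm{poly}(m,1/\epsilon)$ time.

This guarantee has two shortcomings. First, an $\epsilon$-BIC policy may recommend an action that the applicant knows to be worse than another. An applicant who optimizes will ignore such advice, and the utility guarantee then says nothing. For worst-case instances, no bounded number of samples removes this slack [7]. Second, each recommendation requires solving a linear program whose size is in general at least cubic in $m$. We ask: *how quickly, and on which instances, can samples yield near-optimal advice that a fully rational applicant will follow?*

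**Our contributions.** Our positive results place no assumption on the prior.

1. We show that if costs are $\kappa$-smooth, then raising each cost by $t$ times the decision maker's utility for that action lowers the optimal utility by at most $\kappa t$ on average. For Gaussian noise of standard deviation $\lambda$, one can take $\kappa=O(\sqrt{\log m}/\lambda)$ (Section 3).
2. Our main theorem gives a policy that is exactly BIC on every instance and $\epsilon$-optimal on average over $\kappa$-smooth costs. With $d$ features, it takes $\tilde O(m^2)\,\mathrm{poly}(d,\kappa,1/\epsilon)$ time. A variant is $\epsilon$-BIC and $\epsilon$-optimal on every instance in $\tilde O(m^2)\,\mathrm{poly}(d,1/\epsilon)$ time, which improves the theorem of [12] under its own hypotheses (Section 4).
3. We show that exact incentive compatibility with worst-case costs makes approximation NP-hard for each prior in a broad class that includes Gaussians. We also give a conditional $m^{2-o(1)}$ lower bound for both algorithmic guarantees (Section 5).

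### 1.1 Related work

**Persuasion from samples.** The closest results are those of Dughmi and Xu [7] and Harris et al. [12]. Both hide the true state in a list of $K$ samples and solve an empirical linear program with relaxed incentive constraints. We borrow the hiding step. The program has up to $m^2K$ coefficients, and the analysis in [7] takes $K=\tilde O(m^2/\epsilon^4)$. The algorithm in [12] is stated with $K$ logarithmic in $m$. Appendix E shows that it needs $K=\Omega(m)$, although its polynomial-time conclusion survives with a larger sample.

**Robustness of persuasion.** Zu, Iyer and Xu [16] and Chen and Lin [4] repair small incentive violations under regularity assumptions on the prior and the receiver's payoffs. Lipnowski, Ravid and Shishkin [14] and Gradwohl, Hu and Smorodinsky [10] show that finite persuasion problems are generically robust. We need a rate that remains useful with exponentially many states. We obtain one in the framework of smoothed analysis [15], perturbing only one number per action.

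**Contracts and online learning.** Tilting an agent's payoffs in proportion to the principal's is a known way to convert approximate incentives into exact ones; see Dütting, Roughgarden and Talgam-Cohen [8]. There the tilt is a payment. Here it occurs only inside the computation, and our sensitivity bound controls what it costs. Our assignment step combines exponential potentials for stochastic allocation [6], one weight vector per action [3], and sampling from the weights [11]. Integration by parts against a noise density is also a standard tool (e.g., [2]).

**Partial disclosure of classifiers.** Cohen et al. [5] prove NP-hardness for a decision maker who announces a set containing the true classifier. Their reduction encodes the hard instance in the prior. In ours, the prior is fixed.

## 2 Setting and background

A decision subject has features $\mathbf x_0\in\mathbb R^d$, with last coordinate $1$, and a set $\mathcal A$ of $m$ actions that includes the null action $a_\emptyset$. Action $a$ changes the features by $\Delta\mathbf x(a)$, costs the subject $c_a\in\mathbb R$, and gives the decision maker utility $u_a\in[0,1]$. The assessment rule $\theta\in\mathbb R^d$ is drawn from a common prior $\Pi$ and is seen only by the decision maker. Let
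$$s_a(\theta)=\mathbf 1\{(\mathbf x_0+\Delta\mathbf x(a))^\top\theta\ge0\}.$$
We say that $a$ *passes* if $s_a(\theta)=1$ and *fails* otherwise. The subject's utility is $s_a(\theta)-c_a$. This is the model of [12], which uses outcomes $\pm1$, after halving the costs. The gain from switching from $a$ to $b$ is
$$h^c_{ab}(\theta)=(s_b(\theta)-c_b)-(s_a(\theta)-c_a).$$

**Definition 2.1 (Signaling policy).** A policy $\varphi$ recommends $a$ with probability $\varphi_a(\theta)$. Its utility is $\sum_a u_a\mathbb E[\varphi_a(\theta)]$.

**Definition 2.2 (Incentive compatibility).** A policy is $\alpha$-BIC if $\mathbb E[\varphi_a(\theta)(h^c_{ab}(\theta)-\alpha)]\le0$ for all $a,b$. That is, conditional on any recommendation, no deviation gains more than $\alpha$. The policy is *exactly BIC* if this holds with $\alpha=0$.

The best utility of an exactly BIC policy is
$$\mathrm{OPT}(c)=\max\Big\{\sum_a u_a\mathbb E[\varphi_a]\ :\ \varphi\ge0,\ \ \sum_a\varphi_a\le1,\ \ \mathbb E[\varphi_a h^c_{ab}]\le0\ \ \forall a,b\Big\}.\tag{1}$$
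Allowing $\sum_a\varphi_a<1$ does not change the value. Unused probability can be given to an *honest* recommendation, meaning a maximizer of $s_a(\theta)-c_a$. This preserves the constraints and cannot lower the utility. Since only the vector $(s_a(\theta))_a$ matters, (1) is a finite linear program. A policy is *$\epsilon$-optimal* if its utility is at least $\mathrm{OPT}(c)-\epsilon$.

As in [7, 12], an algorithm is given the actions, costs, utilities and realized $\theta$, and may draw independent samples from $\Pi$. The policy it *implements* is the law of its output given $\theta$, averaged over its private samples and coins. Running times count arithmetic operations, comparisons and random draws. The notation $\tilde O$ hides logarithmic factors.

### 2.1 Smoothly distributed costs

The cost of an action varies from one applicant to another. We model this by drawing $c$ at random, independently of $\theta$. Both parties observe $c$, and the policy may depend on it. Let $\mathcal A_+=\{a:u_a>0\}$.

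**Definition 2.3 (Smooth costs).** A random cost vector is *$\kappa$-smooth* if the costs outside $\mathcal A_+$ are fixed and $(c_a)_{a\in\mathcal A_+}$ has a density $f$, with integrable weak first derivatives, such that
$$\int\max_{a\in\mathcal A_+}(\partial_af)_+\le\kappa.$$

The coordinates may be dependent. If the costs outside $\mathcal A_+$ are also random, we condition on them. When $u_{a_\emptyset}=0$, as in the examples of [12], the null action can keep cost zero.

The basic examples add independent noise to arbitrary nominal costs. Laplace noise of scale $\lambda$ has $|\partial_af|\le f/\lambda$, so it is $(1/\lambda)$-smooth. For $\mathcal N(0,\lambda^2)$ noise, the integral equals $\lambda^{-1}\mathbb E\max_a(g_a)_+$ for standard normals $g_a$. This is at most $\sqrt{2\ln(m+1)}/\lambda$.

## 3 Characterizing the sensitivity of persuasion to costs

We start with the two-action example of [12]. Action $a_1$ has utility $1$ and cost $c_1\in(0,1)$, and it passes whenever the null action does. The null action has utility and cost zero. If $\rho$ is the probability that only $a_1$ passes, then $\mathrm{OPT}=\min\{1,\rho/c_1\}$.

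Suppose that $c_1=\rho$ is tiny. The optimum is $1$, but a sample much smaller than $1/\rho$ is unlikely to distinguish this prior from one under which $a_1$ never helps and must never be recommended. The instance is also sensitive to its costs: raising $c_1$ by $t\gg\rho$ destroys almost all of the utility. The next theorem shows that such sensitivity is rare.

**Theorem 3.1 (Sensitivity).** For every prior, every $\kappa$-smooth cost vector $c$ and every $t\ge0$,
$$\mathbb E_c\big[\mathrm{OPT}(c)-\mathrm{OPT}(c+tu)\big]\le\kappa t.$$

*Proof sketch.* Raising $c_a$ makes $a$ harder to recommend, but also less tempting as a deviation. We separate these effects by comparing the optimum with the best policy that never recommends $a$. The value of that policy can only rise with $c_a$. The difference between the two values is at most the probability that an optimal policy recommends $a$. These probabilities sum to at most one, so summing over actions costs no factor of $m$. Appendix A gives the full proof.

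The constant is sharp. If $a_1$ always passes and the null action never does, then $\mathrm{OPT}=\mathbf 1\{c_1\le1\}$. A smooth unimodal density with mode $1$ has $\kappa=f(1)$, and the expected loss is $(1-o(1))\kappa t$ as $t\to0$.

## 4 Computing an exactly incentive-compatible policy

Theorem 3.1 lets the decision maker plan as though desirable actions were slightly more expensive than they are. Suppose that $a$ is within $\eta$ of a best response under the inflated costs $c+tu$. Then every exact best response $b$ under the true costs satisfies $t(u_a-u_b)\le\eta$. Replacing $a$ by $b$ therefore restores incentives and loses at most $\eta/t$ in utility.

A best response to the true posterior cannot be identified with certainty from samples. We instead make this replacement on a list in which the realized rule is hidden. To label the list quickly, we process it once and keep a weight on each possible deviation.

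> **Algorithm 1**
>
> **Input:** the rule $\theta$, an accuracy $\epsilon\in(0,1)$, a mode, and in exact mode a parameter $\kappa\ge1$.
>
> **Parameters.**
> - *Exact mode:* $t=\epsilon/(2\kappa)$, $\gamma=c+tu$, $\eta=t\epsilon/12$, and $K$ is the least power of two with $K\ge12m\eta^{-2}\ln(2mK)$.
> - *Approximate mode:* $\gamma=c$, $\eta=\epsilon/6$, and $K$ is the least power of two with $K\ge220m\epsilon^{-3}\ln(2mK)$.
> - *Both modes:* $\beta=\eta/9$ and $J=\lceil4\eta^{-2}\ln(2K)\rceil$. Ties are broken by a fixed order on $\mathcal A$.
>
> **1. Hide.** Draw $I$ uniformly from $\{1,\dots,K\}$ and set $\theta_I=\theta$. Draw the other $\theta_k$ independently from $\Pi$.
>
> **2. Assign.** Let $\mathcal B=\{a:\gamma_a\le1+\min_b\gamma_b\}$, and set $w_{ab}=m^{-2}$ for $a,b\in\mathcal B$. For $k=1,\dots,K$:
> - For each $a\in\mathcal B$, let $W_a=\sum_bw_{ab}$. Draw $J$ independent actions $b$ with probabilities $w_{ab}/W_a$, and let $\hat H_a$ be the average of $h^\gamma_{ab}(\theta_k)$ over these draws.
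> - Choose $a_k\in\mathcal B$ to maximize $u_a-\beta W_a(\hat H_a-\eta)$.
> - For each $b\in\mathcal B$, multiply $w_{a_kb}$ by $1+\beta(h^\gamma_{a_kb}(\theta_k)-2\eta)$.
>
> **3. Repair.** For each nonempty group $G_a=\{k:a_k=a\}$, choose final labels $\sigma_k$ as follows.
> - *Exact mode:* label the whole group with an action $b\in\mathcal A$ that maximizes $\sum_{k\in G_a}(s_b(\theta_k)-c_b)$.
> - *Approximate mode:* keep the label $a$ if $\sum_{k\in G_a}h^c_{ab}(\theta_k)\le\epsilon|G_a|$ for all $b\in\mathcal A$. Otherwise give each member its honest recommendation.
>
> **4. Output** $\sigma_I$.

Let $U(c)$ denote the utility of the implemented policy.

**Theorem 4.1 (Exact incentive compatibility).** In exact mode, Algorithm 1 uses $\tilde O(m\kappa^2/\epsilon^4)$ samples and runs in time
$$\tilde O\Big(\frac{m^2\kappa^2}{\epsilon^4}\Big(d+\frac{\kappa^2}{\epsilon^4}\Big)\Big).$$
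For every prior and every cost vector, the implemented policy is exactly BIC and satisfies
$$U(c)\ge\mathrm{OPT}\Big(c+\frac{\epsilon}{2\kappa}u\Big)-\frac\epsilon2.$$
If $c$ is $\kappa$-smooth, then $\mathbb E_c[\mathrm{OPT}(c)-U(c)]\le\epsilon$.

Smoothness enters only in the last sentence. A decision maker who misjudges $\kappa$ may lose utility, but every recommendation remains a best response. Since $\mathrm{OPT}(c)-U(c)\ge0$, Markov's inequality also applies: with accuracy parameter $\epsilon\delta$, the policy is $\epsilon$-optimal with probability at least $1-\delta$ over the costs.

**Theorem 4.2 (Worst-case costs).** In approximate mode, Algorithm 1 uses $\tilde O(m/\epsilon^3)$ samples and runs in time $\tilde O(m^2\epsilon^{-3}(d+\epsilon^{-2}))$. For every prior and every cost vector, the implemented policy is $\epsilon$-BIC and $\epsilon$-optimal.

Both theorems are proved in Appendix B. Linearity of the rule is used only to evaluate $s_a(\theta)$. The theorems therefore hold for arbitrary classifiers, with $d$ replaced by the cost of one evaluation.

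## 5 Computational barriers

The example in Section 3 is difficult only because the prior is unknown. One might hope that an explicit prior would make smoothness of the costs unnecessary. Indeed, Harris et al. ask whether some succinct classes of priors allow the exact optimum to be computed in $\mathrm{poly}(d,m)$ time. We rule out a broad family of candidates.

**Definition 5.1 (Regular priors).** A sequence of priors $\Pi_d$ on $\mathbb R^d$ is *regular* if, for some positive integer-valued polynomial $L=L(d)$:

1. $\Pi_d(B)\ge2^{-L}\,\mathrm{vol}(B)$ for every Borel set $B\subseteq[-2^{-L},2^{-L}]^d$;
2. $\Pi_d(\theta_1>2^{-L}\|\theta\|_\infty)\ge1/3$, where $\theta_1$ is the first coordinate.

Examples include the standard Gaussian and the uniform distribution on $[-1,1]^d$. The priors $\mathcal N(\mu,\lambda^2I)$ used in the experiments of [12] are also regular, up to the sign of the first feature, when $\|\mu\|_\infty$, $\lambda$ and $1/\lambda$ are polynomially bounded.

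**Theorem 5.2.** Fix any regular sequence of priors. Given the features, actions, costs and utilities, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1/3$. This holds with costs in $[0,1]$ and a single action of positive utility.

For an efficiently samplable regular prior, running an exactly BIC, $1/4$-optimal policy on a constant number of draws would distinguish these cases with bounded error. Implementing such a policy for all costs is therefore hard as well. The proof is in Appendix C.

Our second barrier uses the *Hitting Set Conjecture* [1], taken for randomized algorithms. The input is two lists of $n$ subsets of a universe of size $C\log n$. The task is to decide whether some set in the first list intersects every set in the second. The conjecture says that no $\zeta>0$ allows this to be done in $O(n^{2-\zeta})$ time for every constant $C$.

**Theorem 5.3.** Assume the Hitting Set Conjecture and let $\zeta>0$. No algorithm running in time $m^{2-\zeta}\mathrm{poly}(d,1/\epsilon)$ is $\epsilon$-BIC and $\epsilon$-optimal on all instances. No algorithm running in time $m^{2-\zeta}\mathrm{poly}(d,\kappa,1/\epsilon)$ is exactly BIC with expected loss at most $\epsilon$ on all $\kappa$-smooth costs.

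The proof is in Appendix D.

## 6 Conclusion

When action costs vary smoothly, samples from an arbitrary prior suffice for recourse that is exactly incentive-compatible and nearly optimal. The running time is near-quadratic in the number of actions, which is conditionally optimal. Two directions remain open.

**Dependence on the accuracy.** We do not claim that the exponents of $\epsilon$ and $\kappa$ are optimal. The sample bound in Theorem 4.1 comes from balancing the loss $\kappa t$ from inflating costs against the loss $O(\eta/t)$ from repair.

**Utilities that depend on the rule.** The repair step uses the fact that $u_a$ does not depend on $\theta$. This is part of the recourse model, but it fails in general persuasion problems.

## References

[1] A. Abboud, V. Vassilevska Williams, and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter. arXiv:1506.01799, 2015.

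[2] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[3] A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

[4] Y. Chen and T. Lin. Persuading a behavioral agent: Approximately best responding and learning. arXiv:2302.03719, 2023.

[5] L. Cohen, S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian, and J. Ziani. Bayesian strategic classification. arXiv:2402.08758, 2024.

[6] N. Devanur, K. Jain, B. Sivan, and C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *J. ACM*, 2019.

[7] S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. *SIAM J. Comput.*, 50(3), 2021.

[8] P. Dütting, T. Roughgarden, and I. Talgam-Cohen. The complexity of contracts. arXiv:2002.12034, 2020.

[9] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] R. Gradwohl, F. Hu, and R. Smorodinsky. Robustness of persuasion to receiver preferences. arXiv:2605.28265, 2026.

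[11] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.

[12] K. Harris, V. Chen, J. S. Kim, A. Talwalkar, H. Heidari, and Z. S. Wu. Bayesian persuasion for algorithmic recourse. *NeurIPS*, 2022. arXiv:2112.06283.

[13] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

[14] E. Lipnowski, D. Ravid, and D. Shishkin. Perfect Bayesian persuasion. arXiv:2402.06765, 2024.

[15] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

[16] Y. Zu, K. Iyer, and H. Xu. Learning to persuade on the fly: Robustness against ignorance. arXiv:2102.10156, 2021.

## A Proof of Theorem 3.1

Let $\mathrm{OPT}_{-a}(c)$ be the value of (1) with the added restriction $\varphi_a=0$. Action $a$ remains available as a deviation, and the program is feasible because $\varphi=0$ is allowed. Both $\mathrm{OPT}$ and $\mathrm{OPT}_{-a}$ take values in $[0,1]$. They are upper semicontinuous, hence measurable, because the variables range over a compact set and the constraints are closed in $(\varphi,c)$. Put $D_a=\mathrm{OPT}-\mathrm{OPT}_{-a}$.

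**Lemma A.1.** The function $\mathrm{OPT}_{-a}$ is nondecreasing in $c_a$. Moreover, $D_a(c)\ge0$ and $\sum_aD_a(c)\le1$ for every $c$.

*Proof.* When $\varphi_a=0$, the cost $c_a$ appears only in the constraints $\mathbb E[\varphi_bh^c_{ba}]\le0$. Raising $c_a$ relaxes them.

Adding a restriction cannot raise the value, so $D_a\ge0$. Now let $\varphi^*$ be optimal in (1). Setting $\varphi^*_a$ to zero preserves feasibility, so $D_a(c)\le u_a\mathbb E[\varphi_a^*]$. Summing over $a$ gives $\sum_aD_a(c)\le\mathrm{OPT}(c)\le1$. ∎

*Proof of Theorem 3.1.* All integrals are over the coordinates in $\mathcal A_+$. Since $f$ has integrable weak derivatives, its translates are continuously differentiable in $L^1$. Thus, for bounded measurable $F$ and any $v$ supported on $\mathcal A_+$, the map $\tau\mapsto\mathbb E F(c+\tau v)$ is continuously differentiable, with
$$\frac{d}{d\tau}\mathbb E F(c+\tau v)=-\sum_{a\in\mathcal A_+}v_a\int F(c+\tau v)\,\partial_af(c)\,dc.\tag{2}$$

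Fix $t$ and $a\in\mathcal A_+$. Apply (2) at $\tau=0$ with $F(c)=\mathrm{OPT}_{-a}(c+tu)$ and $v$ the $a$-th unit vector. The derivative is nonnegative by Lemma A.1, so
$$\int\mathrm{OPT}_{-a}(c+tu)\,\partial_af(c)\,dc\le0.\tag{3}$$

Let $G(t)=\mathbb E\,\mathrm{OPT}(c+tu)$. Using (2), then (3), then Lemma A.1 and $0\le u_a\le1$, we obtain
$$
\begin{aligned}
-G'(t)&=\sum_{a\in\mathcal A_+}u_a\int\mathrm{OPT}(c+tu)\,\partial_af(c)\,dc\\
&\le\sum_{a\in\mathcal A_+}u_a\int D_a(c+tu)\,\partial_af(c)\,dc\\
&\le\int\max_{a\in\mathcal A_+}(\partial_af(c))_+\,dc\ \le\ \kappa.
\end{aligned}
$$
Integrating from $0$ to $t$ proves the theorem. ∎

## B Proofs of Theorems 4.1 and 4.2

We first state three lemmas and derive the theorems from them. The first lemma bounds the running time.

**Lemma B.1.** Algorithm 1 draws $K-1$ samples and takes $O(Km(d+J\log(2m)))$ time.

The second is the deferred-decisions argument of [7]. It transfers properties of the labeled list to the implemented policy.

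**Lemma B.2.** If $\theta\sim\Pi$, then for every bounded measurable $F$,
$$\mathbb E F(\theta,\sigma_I)=\frac1K\,\mathbb E\sum_{k=1}^KF(\theta_k,\sigma_k).$$

The third describes the labels before repair.

**Lemma B.3.** The assignment step satisfies $\mathbb E\sum_ku_{a_k}\ge K\,\mathrm{OPT}(\gamma)-2$. There is also a random variable $Z\ge0$, with $\mathbb EZ\le18\eta^{-1}\ln(2mK)$, such that on every run
$$\sum_{k\in G_a}h^\gamma_{ab}(\theta_k)\le3\eta|G_a|+Z\qquad\text{for all }a,b\in\mathcal A.\tag{4}$$

*Proof of Theorem 4.1.* The resource bounds follow from Lemma B.1 and $\eta=\epsilon^2/(24\kappa)$.

If $G_a$ receives the label $b$, then $\sum_{k\in G_a}h^c_{bb'}(\theta_k)\le0$ for every $b'$. Summing over all groups labeled $b$ gives
$$\sum_k\mathbf 1\{\sigma_k=b\}\,h^c_{bb'}(\theta_k)\le0$$
on every run. By Lemma B.2, the policy is exactly BIC.

The choice of $b$ also gives $\sum_{k\in G_a}h^c_{ab}(\theta_k)\ge0$. Since $h^\gamma_{ab}=h^c_{ab}+t(u_a-u_b)$, inequality (4) implies
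$$t\,|G_a|\,(u_a-u_b)\le3\eta|G_a|+Z.$$
There are at most $m$ groups, so repair lowers the total utility of the list by at most $(3\eta K+mZ)/t$. Lemmas B.2 and B.3 now give
$$U(c)\ge\mathrm{OPT}(c+tu)-\frac2K-\frac{3\eta}t-\frac{18m\ln(2mK)}{\eta tK}.$$
By the choice of $\eta$ and $K$, the three error terms are at most $\epsilon/8$, $\epsilon/4$ and $\epsilon/8$. This proves the bound for each $c$. For $\kappa$-smooth costs, Theorem 3.1 adds an expected loss of at most $\kappa t=\epsilon/2$. ∎

*Proof of Theorem 4.2.* The resource bounds again follow from Lemma B.1. A group that keeps its label satisfies the $\epsilon$-relaxed constraints, and so does each honestly labeled sample. Hence
$$\sum_k\mathbf 1\{\sigma_k=a\}\,(h^c_{ab}(\theta_k)-\epsilon)\le0$$
for all $a,b$. By Lemma B.2, the policy is $\epsilon$-BIC.

If $G_a$ fails the test, then (4) gives $\epsilon|G_a|<\epsilon|G_a|/2+Z$, so $|G_a|<2Z/\epsilon$. At most $2mZ/\epsilon$ labels change, and each change loses at most $1$. Therefore
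$$U(c)\ge\mathrm{OPT}(c)-\frac{2+216m\epsilon^{-2}\ln(2mK)}K\ge\mathrm{OPT}(c)-\epsilon.\qquad∎$$

**Proof of Lemma B.1.** Computing all values $s_a(\theta_k)$ takes $O(Kmd)$ time. Store the prefix sums of each row of weights, so that one draw takes $O(\log(2m))$ time. Each round makes at most $mJ$ draws and changes a single row, which is rebuilt in $O(m)$ time. Initialization and repair take $O(m^2+Km)$ time, and $K\ge m$. ∎

**Proof of Lemma B.2.** Conditional on any value of $I$, the list has law $\Pi^K$. Steps 2 and 3 use only the list and independent coins. The labeled list is therefore independent of $I$. Averaging over $I$ proves the identity. ∎

**Proof of Lemma B.3.** In both modes $\eta\le1/2$. Write $h=h^\gamma$, and let $b_0$ minimize $\gamma_b$. An action outside $\mathcal B$ is strictly worse than $b_0$ under every rule. Consequently, an optimal exactly BIC policy $\varphi^*$ for the costs $\gamma$ has $\sum_{a\in\mathcal B}\varphi_a^*=1$ almost surely. For the same reason, and because $G_a$ is empty for $a\notin\mathcal B$, it suffices to prove (4) for $a,b\in\mathcal B$. For such pairs, $|h_{ab}|\le2$.

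Let $\Phi_k$ be the sum of all weights after round $k$, so that $\Phi_0\le1$.

*Estimation error.* Fix a round $k$, and let $w_{ab}$ and $W_a$ denote the values at its start. Define
$$H_a=\sum_{b\in\mathcal B}\frac{w_{ab}}{W_a}h_{ab}(\theta_k),\qquad e_a=(|\hat H_a-H_a|-\eta)_+.$$
Condition on the earlier rounds and on $\theta_k$. As $b$ ranges over $\mathcal B$, the values $h_{ab}(\theta_k)$ lie in an interval of length $2$. Thus $e_a\le2$, and Hoeffding's inequality bounds its conditional expectation by
$$2\cdot2\exp(-J\eta^2/2)\le K^{-2}.\tag{5}$$

*One round.* The update gives $\Phi_k-\Phi_{k-1}=\beta W_{a_k}(H_{a_k}-2\eta)$. For every $a\in\mathcal B$,
$$H_a-2\eta-e_a\le\hat H_a-\eta\le H_a+e_a.$$
Apply the left inequality to $a_k$, then the maximality of $a_k$, then the right inequality. This yields
$$u_{a_k}-(\Phi_k-\Phi_{k-1})\ge\max_{a\in\mathcal B}\{u_a-\beta W_aH_a\}-2\beta\sum_{a\in\mathcal B}W_ae_a.$$
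Given the earlier rounds, the weights are fixed and $\theta_k\sim\Pi$. The maximum is at least its average under $\varphi^*(\theta_k)$. Its conditional expectation is therefore at least
$$\sum_au_a\mathbb E[\varphi^*_a]-\beta\sum_{a,b\in\mathcal B}w_{ab}\,\mathbb E[\varphi_a^*h_{ab}]\ge\mathrm{OPT}(\gamma).$$
Together with (5) and $2\beta\le1/2$, this gives
$$\mathbb Eu_{a_k}-\mathbb E\Phi_k+\mathbb E\Phi_{k-1}\ge\mathrm{OPT}(\gamma)-\frac{\mathbb E\Phi_{k-1}}{2K^2}.\tag{6}$$

*Utility.* Since $u_{a_k}\le1$ and $\mathrm{OPT}(\gamma)\ge0$, inequality (6) implies
$$\mathbb E\Phi_k\le1+\Big(1+\frac1{2K^2}\Big)\mathbb E\Phi_{k-1}.$$
By induction, $\mathbb E\Phi_k\le2k+1$ for $k\le K$. The error term in (6) is thus at most $1/K$. Summing (6) over $k$ and using $\Phi_0\le1$ and $\Phi_K\ge0$ gives $\mathbb E\sum_ku_{a_k}\ge K\,\mathrm{OPT}(\gamma)-2$.

*Deviations.* Each update multiplies a weight by $1+z$, where $z=\beta(h_{ab}(\theta_k)-2\eta)$ and $|z|\le3\beta\le1/2$. Hence
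$$\ln(1+z)\ge z-z^2\ge z-9\beta^2=\beta(h_{ab}(\theta_k)-3\eta).$$
The weight $w_{ab}$ starts at $m^{-2}$, is updated exactly in the rounds $k\in G_a$, and ends at a value no larger than $\Phi_K$. Therefore (4) holds with
$$Z=\beta^{-1}\ln\big(m^2(1+\Phi_K)\big)\ge0.$$
By Jensen's inequality, $\mathbb EZ\le9\eta^{-1}\ln(m^2(2K+2))\le18\eta^{-1}\ln(2mK)$. ∎

## C Proof of Theorem 5.2

We reduce from Set Splitting. The input is a family of nonempty sets $T\subseteq\{1,\dots,n\}$, and the question is whether some $\chi\in\{0,1\}^n$ is nonconstant on every $T$. The problem is NP-complete even when all sets have size at most three [9, Problem SP4].

**Coordinates.** In this appendix, subscripts on $\theta$ denote coordinates. Set
$$d=n+3,\qquad M=100\cdot2^L,\qquad\tau=\frac{2^{-L}}{4M},\qquad\rho=2^{-L}\tau^d.$$
These numbers have polynomial bit length. When $\theta_1>0$, write
$$y_i=\frac{\theta_{i+2}}{M\theta_1}\quad(0\le i\le n),\qquad\xi=\frac{\theta_d}{M\theta_1}.$$
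For $z=(z_0,\dots,z_n)\in\{0,1\}^{n+1}$, define the disjoint sets
$$C_z=\{\theta:\ \theta_1>0,\ \|y-z\|_\infty\le0.01,\ |\xi|\le0.01\}.$$

The event in the second regularity condition is contained in $C_0$, so $\Pi_d(C_0)\ge1/3$. For any $z$, the part of $C_z$ with $\theta_1\in[\tau,2\tau]$ lies in $[-2^{-L},2^{-L}]^d$. Its volume is at least $\tau(0.02M\tau)^{d-1}\ge\tau^d$. The first regularity condition therefore gives $\Pi_d(C_z)\ge\rho$.

**Actions.** Let $\mathbf x_0=(-M,0,\dots,0,1)$, and give the null action cost zero. Action $a^*$ moves the features to $(M,0,\dots,0,1)$ and has cost $1$ and utility $1$. All other actions have utility zero. The event that $a^*$ passes and the null action fails is
$$Q=\{\theta_1>0,\ -1\le\xi<1\}.$$
It contains every $C_z$.

For an affine function $\ell(y)=v+\sum_iv_iy_i$, let $[\ell]$ be the action that moves the features to $(100Mv,100v_0,\dots,100v_n,1)$. On $Q$, its score is $M\theta_1(100\ell(y)+\xi)$. There it passes if $\ell(y)\ge0.01$ and fails if $\ell(y)\le-0.01$.

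Set $r_0=2\rho$ and $r_i=\rho$ for $i\ge1$. Add the following actions.

- For $0\le i\le n$: the action $p_i=[y_i-0.02]$ with cost $r_i$, and the action $q_i=[0.98-y_i]$ with cost $1-r_i$.
- For $0\le i\le n$: the *guards* $[-y_i-0.02]$ and $[y_i-1.02]$, with cost zero.
- For each set $T$: the guards $[y_0-\sum_{i\in T}y_i-0.5]$ and $[\sum_{i\in T}y_i-|T|+0.5]$, with cost zero.

**A splitting gives $\mathrm{OPT}\ge1/3$.** If $\chi$ is a splitting, so is its complement $\bar\chi$. Let $z$ be one of $0$, $(1,\chi)$ and $(1,\bar\chi)$. On $C_z$, every guard fails, $p_i$ passes exactly when $z_i=1$, and $q_i$ passes exactly when $z_i=0$. Consider the belief
$$\nu=(1-2\rho)\,\Pi_d(\cdot\mid C_0)+\rho\,\Pi_d(\cdot\mid C_{(1,\chi)})+\rho\,\Pi_d(\cdot\mid C_{(1,\bar\chi)}).$$
Under $\nu$, each action passes with probability equal to its cost. All actions thus have expected payoff zero, and $a^*$ is a best response. The lower bounds on $\Pi_d(C_z)$ give $\nu/3\le\Pi_d$ as measures. Taking $\varphi_{a^*}=\frac13\,d\nu/d\Pi_d$ and all other $\varphi_a=0$ is feasible in (1) and has value $1/3$.

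**Positive utility gives a splitting.** Suppose that an exactly BIC policy recommends $a^*$ with positive probability, and let $\nu$ be the resulting posterior. Comparison with the null action gives
$$\nu(a^*\text{ passes})-1\ge\nu(a_\emptyset\text{ passes}).$$
Hence $\nu(Q)=1$ and $a^*$ has payoff zero. Every action must then pass with probability at most its cost. In particular, all guards fail almost surely.

On $Q$, failure of $p_i$ implies $y_i<0.03$, and failure of $q_i$ implies $y_i>0.97$. At least one of the two therefore passes. Their costs sum to one, so almost surely exactly one passes. Combined with the guards, this places each $y_i$ within $0.03$ of some $z_i\in\{0,1\}$.

The action $q_0$ fails with probability at least $2\rho>0$. Choose a rule at which it fails and all the preceding almost-sure statements hold. Then $y_0>0.97$, and the two guards for $T$ give
$$0.46<\sum_{i\in T}y_i<|T|-0.49.$$
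Rounding changes the sum by at most $0.09$, so $1\le\sum_{i\in T}z_i\le|T|-1$. Thus $(z_1,\dots,z_n)$ is a splitting. ∎

## D Proof of Theorem 5.3

We may assume $\zeta<1$. Take two lists of $n$ subsets of $\{1,\dots,N\}$, where $N=C\log n$. Let $d=N+1$, and let the prior be uniform on the rules $\theta^j=(2\mathbf e_j,-1)$ for $1\le j\le N$. The feature vector $(\mathbf 1_S,1)$ passes under $\theta^j$ exactly when $j\in S$.

Set $\mathbf x_0=(\mathbf 0,1)$, and give the null action cost and utility zero. For each set $A$ in the first list, add an action of utility $1$ that passes exactly on $A$. For each set $B$ in the second list, add an action of cost and utility zero that passes exactly on the complement of $B$. Thus $m=2n+1$.

Let $\epsilon=1/(8N)$. Call the costs *good* if $c_A\in[\frac1{4N},\frac3{4N}]$ for every $A$ in the first list. For good costs there are two cases.

**Case 1: some $A$ meets every $B$.** Consider the posterior that is uniform on $\{\theta^j:j\in A\}$. Action $A$ has payoff at least $1-3/(4N)$. Every action of utility zero has payoff at most $1-1/N$. A best response therefore has utility $1$. Recommending it on these rules shows that $\mathrm{OPT}\ge1/N$.

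**Case 2: every $A$ misses some $B$.** Action $B$ then passes whenever $A$ does, so $h^c_{AB}\ge1/(4N)>\epsilon$ under every rule in the support. No $\epsilon$-BIC policy recommends an action from the first list with positive probability.

For the first claim, set every $c_A=1/(2N)$ and run the algorithm on a random rule. It recommends an action from the first list with probability at least $7/(8N)$ in Case 1, and with probability zero in Case 2.

For the second claim, add independent Laplace noise of scale $1/\kappa$ to these costs, where $\kappa=4N\ln(8Nn)$. The resulting costs are $\kappa$-smooth. By a union bound, they fail to be good with probability at most $1/(8N)$. In Case 1, the expected optimum is at least $7/(8N)$, so the algorithm's expected utility is at least $6/(8N)$. Consider the event that the costs are good and the recommendation comes from the first list. Its probability is at least $5/(8N)$ in Case 1 and zero in Case 2.

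For either claim, $O(N)$ independent runs distinguish the cases with bounded error. The quantities $d$, $\kappa$ and $1/\epsilon$ are polylogarithmic in $n$. The total time is therefore $O(n^{2-\zeta/2})$ for every constant $C$, contradicting the conjecture. ∎

## E The sample size of the empirical linear program

We justify the remark in Section 1.1 that the empirical program of [7, 12] needs $K=\Omega(m)$.

For $1\le i\le n$, take actions $a_i,b_i,b_i'$ and a pair of rules. Under the first rule, only $a_i$ and $b_i$ pass. Under the second, only $a_i$ and $b_i'$ pass. The encoding in Appendix D realizes these patterns with linear rules. Let the prior be uniform on the $2n$ rules. Each $a_i$ has cost $1/2$ and utility $1$. All other actions, including the null action, have cost and utility zero. Recommending $a_i$ on pair $i$ is exactly BIC, so $\mathrm{OPT}=1$.

Consider the empirical program with conditional slack at most $1/4$. Unless both rules of pair $i$ occur in the list, one of $b_i,b_i'$ beats $a_i$ by $1/2$ on every listed rule, and $a_i$ cannot be recommended. If both occur, comparison with the null action requires $a_i$ to pass with conditional probability at least $1/4$. The mass assigned to $a_i$ is then at most four times the empirical mass of pair $i$.

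The partner of a given list entry appears among the other entries with probability at most $(K-1)/(2n)$. The expected utility is therefore at most $2K/n$. Since $m=3n+1$, any constant utility guarantee requires $K=\Omega(m)$.
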